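# Coordinating Example Orders in Few Rounds Requires Nearly Quadratic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated Distributed GraB (CD-GraB) accelerates SGD by choosing the example orders of $m$ workers jointly. Its server attains a parallel herding bound of $\tilde O(1)$ by collecting all $N$ per-example gradients. We show that this traffic cannot be substantially compressed without more interaction. In dimension $d\ge N$, and with at least polylogarithmically many workers, every constant-round protocol with CD-GraB's guarantee communicates $\tilde\Omega(N^2)$ bits. This is tight, and for $d=N$ it is the size of the whole input. When $N$ is a large polynomial in $m$, protocols with $N^2/\mathrm{poly}(m)$ bits and $o(\log m/\log\log m)$ rounds have herding bound at least $m^{1/2-o(1)}$, which workers can reach without communicating. In contrast, $\tilde O(m)$ rounds reduce the cost of full coordination to $\tilde O(mN)$ bits. The lower bounds allow arbitrary messages and unlimited computation. They also yield a convergence lower bound for SGD with orders planned by such protocols.

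## 1 Introduction

The order in which SGD visits training examples affects its convergence rate. Gradient Balancing (GraB) [13] exploits this by keeping the prefix sums of centered gradients small. Cooper et al. [6] extend the idea to $m$ workers that hold $n$ examples each and cannot exchange them. Their algorithm, CD-GraB, keeps the prefix sums *aggregated over workers* at $\tilde O(1)$.¹ This *parallel herding* bound is the source of their linear speedup.

To obtain it, the server reads all $N=mn$ gradients individually. Cooper et al. identify gathering these gradients as their main memory overhead, and propose a dedicated *Order Server* with large input bandwidth. Such a server would be much cheaper if short summaries sufficed. This leads us to ask:

> *Can an order server retain the benefit of coordination if it receives only compressed gradients and replies only a few times?*

We show that, in the worst case, it cannot. **With few rounds and substantially subquadratic communication, coordination improves on independent ordering by a factor of at most $m^{o(1)}$.** The table summarizes our results for $d\ge N\ge m^{30}$.

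| Rounds | Total bits | Parallel herding bound |
|---|---|---|
| $0$ | $0$ | $\tilde O(\sqrt m)$ |
| $o(\log m/\log\log m)$ | $N^2/m^{30}$ | **at least $m^{1/2-o(1)}$** |
| $1$ | $\tilde O(N^2)$ | $\tilde O(1)$ |
| $\tilde O(m)$ | $\tilde O(mN)$ | $\tilde O(1)$ |

Specifically, we:

- Construct a hard distribution from a tree of nested random subspaces (Section 3);
- Prove that herding bound $H$ in $r$ rounds costs $N^2/(H(r+1)^r)^{O(1)}$ bits, given enough workers, and give the three protocols in the table (Section 4);
- Show that orders planned with too little communication lose a factor $m^{1-o(1)}$ in CD-GraB's rate under the Polyak-Łojasiewicz (P.L.) condition (Section 5).

¹ Tildes hide factors polylogarithmic in $N$ and $d$, and also in the number of epochs in Section 5. Unmarked norms are Euclidean or operator norms, and unmarked logarithms are natural.

## 2 Preliminaries and Related Work

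We first recall the objective that CD-GraB controls, and then formalize the resources of an order server.

**Parallel herding.** Worker $i\in[m]$ holds $z_{i,1},\dots,z_{i,n}\in\mathbb R^d$, where $n$ is even and $\|z_{i,j}\|\le1$. Let $\bar z$ be the mean of all $N$ vectors. The workers seek permutations $\pi_1,\dots,\pi_m$ with a small value of

$$\mathsf{Herd}=\max_{k\in[n]}\Big\|\sum_{j=1}^k\sum_{i=1}^m(z_{i,\pi_i(j)}-\bar z)\Big\|_\infty. \tag{1}$$

CD-GraB reaches $\tilde O(1)$ by combining pair differences [8], the self-balancing walk [2], and sign-based reordering [12]. Existence of orders with a bound independent of $m$ and $n$ is known as the colorful, or matrix, Steinitz lemma [17, 3]. These results assume access to all the vectors.

**Lower bounds for example ordering.** Cha et al. [5] bound the performance of SGD under arbitrary permutations, and Yun et al. [20] do so for distributed random reshuffling. Neither result concerns the cost of finding good orders. The evidence in [6] that coordination matters is a comparison with two independent-worker baselines. We know of no earlier communication lower bound for (1).

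**Lower bounds for communication.** The closest result is due to Dagan et al. [7]. Two parties holding random subspaces need $\Omega(d^2)$ bits of one-way communication to find an approximate null vector. Our bound covers many parties, a growing number of rounds, and outputs that remain private. Round elimination is an established method [16, 4], including for multiparty problems with recursive input distributions [1]. We also adapt two other ideas. One is that limited information reveals only a few independent vectors in a random subspace, as in the orthogonal vector game of Marsden et al. [15]. The other is that conditioning on a Gaussian observation removes correlations at a small cost in information [10, 9].

### 2.1 Order protocols

An **$(r,B)$-protocol** has $r$ rounds. In each round, all workers simultaneously post a self-delimiting message on a public board. A message may be any measurable function of its sender's vectors, the earlier rounds, and shared randomness. At most $B$ bits are posted in total, so for fixed randomness there are at most $2^B$ possible boards. Each worker then chooses its permutation using its vectors, the board, and the randomness.

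The protocol **achieves $H$** if $\mathsf{Herd}\le H$ with probability at least $1/2$ on every input.

This model includes any order server that receives $B$ bits and replies $r$ times, because the workers can compute its replies from the board. Replies are free, and the server need not learn the final orders.

## 3 Nested Subspaces: A Hard Instance for Order Servers

We explain why the most natural instance is inadequate (Section 3.1), define ours (Section 3.2), and outline the argument (Section 3.3). The formal proofs use only Section 3.2.

### 3.1 Issues with independent gradients

Suppose the vectors are independent and isotropic, and $N\gg d$. Workers can announce the sum of a tentative prefix and then each make a small change against that sum. The combined effect of these changes is predictable, because the empirical covariance is close to a known multiple of the identity. One round can therefore remove most of the error.

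For a strong lower bound, every correction should create an unpredictable error that is not much smaller than the error it removes. We arrange this by confining groups of workers, at every scale, to subspaces that other groups do not know.

### 3.2 Our construction: a tree of random subspaces

Fix integers $h,M$ such that

$$h\ge1,\qquad M\ge(64h)^6,\qquad q:=M^h\le m,\qquad q^{30}\le N. \tag{2}$$

Set $d_0=n\lfloor m/q\rfloor$ and $D=8^hd_0\le N$. Take the complete $M$-ary tree with its $q$ leaves at level $0$ and its root $o$ at level $h$. Let $E_o=\mathbb R^D$. Given $E_u$, the children $c$ of $u$ receive independent, uniformly random subspaces $E_c\subset E_u$ of dimension $\frac18\dim E_u$.

Assign a team of $\lfloor m/q\rfloor$ workers to each leaf $v$. Divide an orthonormal basis of $E_v$ among them, $n$ vectors each. A worker with basis vectors $b_1,\dots,b_n$ gets the input

$$z_j=b_j-\tfrac1n(b_1+\dots+b_n).$$

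Any remaining workers get zeros. All inputs have norm at most one, and each worker's inputs sum to zero.

Any $n/2$ of a team member's inputs sum to $\frac12\sum_j\pm b_j$. Thus, **halfway through an epoch, team $v$ has contributed a vector in $E_v$ of norm exactly $\sqrt{d_0}/2$, whatever its orders are.** A small herding bound requires these $q$ vectors to cancel.

### 3.3 The full round-elimination argument

We let each team output an arbitrary vector in its subspace. We also allow short *advice* that may depend on all the inputs. The last round can then be removed in three steps.

1. If the total is small, the sum over each subtree is predictable from the board, the higher subspaces, and some advice.
2. Outsiders can locate only a few directions in a subtree's subspace. The subtree's sum is therefore close to a low-dimensional space that is determined before it hears the last round. Coordinates in that space become the new advice.
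3. The resulting approximations at different levels need not agree. We reconcile them from the leaves upward, amplifying earlier errors by only $1+1/h$ per level.

Each elimination multiplies the error by at most $M$, and the old advice is discarded. With no rounds left, the error must be $\Omega(\sqrt q)$.

## 4 Communication Analysis

We now state our main result. Define

$$H_*=\frac{\sqrt q}{16\cdot8^{h/2}M^r}.$$

**Theorem 1.** *Assume (2) and $B\le N^2/q^{30}$, and draw the input as in Section 3.2. Suppose each worker selects $n/2$ of its vectors at the end of an $(r,B)$-protocol. Let $W$ be the sum of all selected vectors. If $H\ge1$ and*

$$\Pr\big(\|W\|\le H\sqrt D\big)\ge\tfrac12,$$

*then $H\ge H_*$. In particular, for $d\ge N$, any $(r,B)$-protocol that achieves $H\ge1$ has $H\ge H_*$.*

Choosing the shape of the tree gives two more readable statements.

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $d\ge N$, $m\ge16$ and $r\ge1$, and suppose an $(r,B)$-protocol achieves $H\ge2$.*

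*(a) If $N\ge m^{30}$ and $B\le N^2/m^{30}$, then*

$$H\ge\sqrt m\,\exp\big(-C\sqrt{r\log m}-Cr\log\log m\big).$$

*(b) Let $K=(H(r+1)^r)^C$. If $m\ge K$, then $B\ge N^2/K$.*

We complement these bounds with three protocols, built from pair balancing and standard random projections.

**Theorem 2.** *For all $m,d$ and even $n$, there exist:*

*(a) a $(0,0)$-protocol that achieves $\tilde O(\sqrt m)$;*

*(b) a $(1,\tilde O(N^2))$-protocol that achieves $\tilde O(1)$;*

*(c) a $(\tilde O(m),\tilde O(mN))$-protocol that achieves $\tilde O(1)$.*

The proofs are in the Appendix. Theorem 2(a) shows that the exponent $1/2$ in Corollary 1(a) is optimal. Theorem 2(b) and Corollary 1(b) show that **constant-round coordination to $\tilde O(1)$ costs $\tilde\Theta(N^2)$ bits** when $d\ge N$ and $m$ exceeds a suitable polylogarithm. At $d=N$, uploading every gradient is therefore optimal up to logarithms. Theorem 2(c) shows that the restriction on rounds is necessary.

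## 5 Consequences for SGD: Losing the Linear Speedup

A lower bound on (1) could conceivably limit only the analysis of CD-GraB. We next show that it also limits the optimizer. Consider the update

$$w_t^{j+1}=w_t^j-\frac\alpha m\sum_{i=1}^m\nabla f^i(w_t^j;\pi_{t,i}(j)),\qquad w_{t+1}=w_{t+1}^1=w_t^{n+1}.$$

Let $f$ be the average loss, and let $L_{2,\infty}$ bound the Lipschitz constant of each example's gradient from $\ell_\infty$ to $\ell_2$. When the gradient deviations and P.L. parameter are constants, the analysis in [6] gives error $\tilde O(L_{2,\infty}^2/(mnT)^2)$ after sufficiently many epochs $T$.

Call the orders **planned** by a protocol if it runs before training, with each worker knowing its own losses completely, and outputs the permutations for all $T$ epochs.

**Theorem 3.** *Assume (2), $B\le N^2/q^{30}$ and $H_*\ge2$. There are a distribution over problems in $\mathbb R^{D+1}$ and a starting point with the following properties. Every example's loss is $\frac12$-strongly convex, with $L_{2,\infty}=2\sqrt D$. Every worker's average loss is $f$, per-example gradients are within distance $1$ of $\nabla f$, and the initial suboptimality is at most $1$. For all $T\ge1$, all $\alpha\in(0,1/n]$, and all orders planned by an $(r,B)$-protocol,*

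$$\mathbb E f(w_{T+1})-\min f\ \ge\ c\min\left\{1,\frac{H_*^2L_{2,\infty}^2}{(mnT)^2}\right\},$$

*where $c>0$ is an absolute constant.*

This range of $\alpha$ includes the learning rates prescribed in [6] for these problems. With the tree chosen for Corollary 1(a) and $r=o(\log m/\log\log m)$, we have $H_*^2=m^{1-o(1)}$. **The factor $m^{-2}$ in the P.L. rate then deteriorates to $m^{-1-o(1)}$.**

Theorem 3 does not cover orders that adapt to the training iterates. Those iterates carry information between workers, and so act as further rounds of communication.

## 6 Conclusion and Future Work: Toward Interactive Order Servers

In high dimension, an order server with a worst-case guarantee needs either nearly quadratic input or repeated interaction. Our bounds are asymptotic, and we have not optimized the exponent $30$ or the constants.

Two questions remain. First, the number of rounds needed for full coordination with $\tilde O(mN)$ bits, when $N$ is a large polynomial in $m$, lies between $\Omega(\log m/\log\log m)$ and $\tilde O(m)$. We do not know where. Second, for $d\ll N$, we do not determine whether constant-round protocols need $\tilde\Omega(Nd)$ bits.

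## Appendix A: Glossary

| Symbol | Explanation |
|---|---|
| $u^+$ | The parent of node $u$. |
| $v\preceq u$ | Leaf $v$ lies in the subtree of $u$. |
| $P_u$ | The orthogonal projection onto $E_u$. |
| $X$ | All the subspaces. |
| $X_u$ | The subspaces in the subtree of $u$, including $E_u$. |
| $\mathcal A_u$ | The subspaces on the path from the root to $u$, including $E_u$. |
| $\Pi_t$ | The board after $t$ rounds. Both $\Pi_0$ and $\Pi_{-1}$ are empty. |
| $\Lambda,\ \eta$ | $M/8$ and $M^{-1/3}$. |
| $S_u$ | $\Lambda^{-\ell}\sum_{v\preceq u}P_v$, for $u$ at level $\ell$. |
| $Y_u$ | $\sum_{v\preceq u}Y_v$, for a family $Y=(Y_v)$ indexed by leaves. |
| $\lVert y\rVert_{L^2}$ | $(\mathbb E\lVert y\rVert^2)^{1/2}$. Families are treated as concatenated vectors. |

## Appendix B: Proof Results

We set up the relaxed problem (B.1) and prove three general lemmas (B.2 and B.3). We use them to eliminate one round (B.4 and B.5), and then prove the theorems (B.6 to B.8).

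### B.1 Notation and observations

In B.1 to B.5, assume the hypotheses of Theorem 1. Fix the shared randomness so that the event $\|W\|\le H\sqrt D$ still has probability at least $1/2$.

**1. Teams as players.** We treat each team $v$ as one player that knows $\mathcal A_v$. Messages of workers outside the teams are attributed to the first team. Multiplying each team's selected sum by $2/\sqrt{d_0}$ gives unit vectors $Y_v^{\rm out}\in E_v$. Each is a function of $(\mathcal A_v,\Pi_r)$, and

$$\Pr\big(\|Y_o^{\rm out}\|\le R_*\big)\ge\tfrac12,\qquad R_*:=2\cdot8^{h/2}H\ge1. \tag{3}$$

**2. Conditional independence.** Condition on the subspaces of a set of nodes that contains the root and is closed under taking parents. The remaining nodes form disjoint subtrees with independent data. *They remain independent if we also condition on $\Pi_{t-1}$ and on the round-$t$ messages of any fixed set of players.* Indeed, specifying these messages imposes one condition on each $\mathcal A_v$, and each such condition involves at most one remaining subtree.

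**3. Advice.** Advice is a random variable $Z$, jointly distributed with $X$. Its *cost* is the mutual information $I(X;Z)$. We use two consequences of the chain rule:

- If $U,V$ are functions of $X$, then $I(U;Z\mid V)\le I(X;Z)$.
- If several advice variables contain a common variable $Z_0$ and are independent given $(X,Z_0)$, their joint cost is at most the sum of their costs.

**4. Parameters.** Put $\kappa=\lceil d_0/q^{22}\rceil$ and $a=2q^{11}\kappa$. Since $d_0\ge N/(2q)$, we have $d_0\ge q^{22}$, $\kappa\le2d_0/q^{22}$ and $B\le d_0^2/q^{26}$. Hence

$$\frac2{d_0}\Big(\frac B\kappa+32q^7a+1\Big)\le\frac{260}{q^4}\le q^{-3}. \tag{4}$$

### B.2 Results on random subspaces

The first lemma lets the leaves below $u$ approximately produce any vector of $E_u$ that they all know.

**Lemma 1.** *There is an event $\mathcal G$, determined by $X$ and of probability at least $3/4$, on which*

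$$\|S_u-P_u\|\le\eta\ \text{ for all nodes }u,\qquad \sum_{c:\,c^+=u}P_c\preceq2\Lambda P_u\ \text{ for all internal }u.$$

*Proof.* Condition on $E_u$, let $p=\dim E_u$, and fix a unit vector $x\in E_u$. The variables $\|P_cx\|^2$ are independent, with law $\mathrm{Beta}(p/16,7p/16)$ and mean $1/8$. A $\mathrm{Beta}(\beta_1,\beta_2)$ variable is sub-Gaussian with variance proxy $1/(4(\beta_1+\beta_2+1))$ [14]. Thus $\Lambda^{-1}\sum_c\|P_cx\|^2$ has mean $1$ and variance proxy $32/(Mp)$. It deviates from $1$ by more than $16/\sqrt M$ with probability at most $2e^{-4p}$.

The unit sphere of $E_u$ has a $1/4$-net of size at most $9^p$. The norm of a symmetric operator is at most twice the largest absolute value of its quadratic form on this net. So, except with probability $2e^{-p}$,

$$\Big\|\Lambda^{-1}\sum_cP_c-P_u\Big\|\le\eta_0:=32/\sqrt M.$$

Let $\mathcal G$ be the event that this holds at every internal node. It fails with probability at most $2qe^{-d_0}\le1/4$, and it implies the second assertion.

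Since $S_u=\Lambda^{-1}\sum_cS_c$, induction gives $(1-\eta_0)^\ell P_u\preceq S_u\preceq(1+\eta_0)^\ell P_u$ at level $\ell$. Therefore $\|S_u-P_u\|\le2h\eta_0\le\eta$, by (2). ∎

The second lemma says that locating each new direction in a random subspace costs information proportional to the dimension.

**Lemma 2.** *Let $E$ be a uniformly random $p/8$-dimensional subspace of $\mathbb R^p$, with projection $P$. Let $g^1,\dots,g^\kappa$ be arbitrary random vectors in $\mathbb R^p$, where $\kappa\le p/8$. Let $\mathcal N_j$ be the event*

$$\operatorname{dist}\big(Pg^j,\operatorname{span}(Pg^1,\dots,Pg^{j-1})\big)>\|g^j-Pg^j\|.$$

*Then*

$$\sum_j\Pr(\mathcal N_j)\le\frac{16}p\big(I(E;g^1,\dots,g^\kappa)+\kappa\big).$$

*Proof.* First let the $g^j$ be deterministic. Condition on $Pg^1,\dots,Pg^{j-1}$, which determine the earlier events. Let $A$ be their span, and let $F$ be the orthogonal complement of $\operatorname{span}\{g^i,Pg^i:i<j\}$. Then $E=A\oplus E'$, where $E'=E\cap F$. Orthogonal maps of $F$ preserve the conditioning, so $E'$ is a uniformly random subspace of $F$ of its dimension. Moreover, $\dim E'\le p/8$ and $\dim F\ge3p/4$.

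On $\mathcal N_j$, the component of $g^j$ in $E'$ is longer than its component in $F\cap E'^\perp$. The conditional probability of $\mathcal N_j$ is therefore at most that of $\chi^2_{p/8}>\chi^2_{5p/8}$, for independent chi-squared variables. Chernoff's bound with parameter $1/4$ bounds this by

$$2^{p/16}(2/3)^{5p/16}\le e^{-p/16}.$$

Successive conditioning now gives $\mathbb E\exp(\frac p{16}\sum_j\mathbf1_{\mathcal N_j})\le2^\kappa$.

The same bound holds when $(g^1,\dots,g^\kappa)$ is random and independent of $E$. Apply the entropy inequality $\mathbb E_{\mathbb P}\varphi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^\varphi$, with $\mathbb P$ the joint law, $\mathbb Q$ the product of its two marginals, and $\varphi=\frac p{16}\sum_j\mathbf1_{\mathcal N_j}$. ∎

### B.3 Removing the correlations that advice creates

Conditioning on advice destroys independence. The next lemma restores the additivity of variances, at a cost that does not depend on the dimension.

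**Lemma 3.** *Let $\mathcal C,X_1,\dots,X_J$ be functions of $X$, with $X_1,\dots,X_J$ independent given $\mathcal C$. Let $Z$ have cost at most $\beta>0$. Let each random vector $y_j$ be a function of $(\mathcal C,X_j,Z)$, with $\nu^2:=\sum_j\mathbb E\|y_j\|^2<\infty$. For every $\epsilon\in(0,1]$, there is advice $Z'$ containing $Z$, of cost at most $2J^3\beta/\epsilon^2$, such that $g_j=\mathbb E[y_j\mid\mathcal C,Z']$ satisfies*

$$\Big|\,\mathbb E\Big\|\sum_j(y_j-g_j)\Big\|^2-\sum_j\mathbb E\|y_j-g_j\|^2\Big|\le\epsilon\nu^2.$$

*The advice $Z'$ is a function of $X$, $Z$, and fresh independent noise.*

*Proof.* Assume $\nu>0$, and put $s_*=2J^3\beta/(\epsilon\nu)^2$. Let $O_j(s)=\sqrt s\,y_j+G_j$, where the $G_j$ are fresh standard Gaussian vectors. Write $X_{-j}=(X_i)_{i\ne j}$, and define

$$\delta_j(s)=\mathbb E\big\|\mathbb E[y_j\mid\mathcal C,Z,O_j(s),X_{-j}]-\mathbb E[y_j\mid\mathcal C,Z,O_j(s)]\big\|^2.$$

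The I-MMSE identity [11] states that, if $y$ is square-integrable and $G$ is a standard Gaussian vector independent of $(y,V)$, then

$$I(y;\sqrt{s_*}\,y+G\mid V)=\frac12\int_0^{s_*}\mathbb E\big\|y-\mathbb E[y\mid V,\sqrt s\,y+G]\big\|^2\,ds.$$

Apply it to $y_j$ with $V=(\mathcal C,Z)$ and with $V=(\mathcal C,Z,X_{-j})$, and subtract. The chain rule and data processing give

$$\frac12\int_0^{s_*}\delta_j(s)\,ds=I(X_{-j};O_j(s_*)\mid\mathcal C,Z)\le I(X_{-j};X_j\mid\mathcal C,Z).$$

By conditional independence, the right side is at most

$$I(X_{-j};X_j,Z\mid\mathcal C)=I(X_{-j};Z\mid\mathcal C,X_j)\le\beta.$$

Choose $s_j\le s_*$ with $\delta_j(s_j)\le2\beta/s_*$, and let $Z'=(Z,O_1(s_1),\dots,O_J(s_J))$. Comparing the observations with pure Gaussian noise shows that they add at most $s_*\nu^2/2$ to the cost. This gives the stated cost bound.

Let $\mathcal D_j=(\mathcal C,Z,O_j(s_j),X_{-j},G_{-j})$. It determines $(\mathcal C,Z')$, which in turn determines $(\mathcal C,Z,O_j(s_j))$. The independent noise $G_{-j}$ does not affect $\mathbb E[y_j\mid\mathcal D_j]$. By the Pythagorean identity,

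$$\mathbb E\big\|\mathbb E[y_j\mid\mathcal D_j]-g_j\big\|^2\le\delta_j(s_j).$$

For $i\ne j$, the vector $y_i-g_i$ is a function of $\mathcal D_j$. Hence

$$|\mathbb E\langle y_j-g_j,y_i-g_i\rangle|\le\sqrt{2\beta/s_*}\,\|y_i\|_{L^2}.$$

The sum over ordered pairs is at most $J^{3/2}\nu\sqrt{2\beta/s_*}=\epsilon\nu^2$. ∎

### B.4 Approximating subtree sums without the last round

Let $Y^*$ equal $Y^{\rm out}$ when both $\mathcal G$ and the event in (3) hold, and zero otherwise. Then $\|Y^*\|\le\sqrt q$ always, and $\|Y^*\|_{L^2}\ge\sqrt q/2$.

A **$t$-solution of error $R$** is a family $Y=(Y_v)$, together with advice $Z$ of cost at most $a$, such that:

1. $Y_v\in E_v$ is a function of $(\mathcal A_v,\Pi_t,Z)$;
2. almost surely, $\|Y\|\le2\sqrt q$, and $Y=0$ outside $\mathcal G$;
3. $\|Y_o\|_{L^2}\le R$ and $\|Y-Y^*\|_{L^2}\le R$.

With one bit of advice, $Y^*$ is an $r$-solution of error $R_*$.

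**Lemma 4.** *Let $Y$ be a $t$-solution of error $R\ge1$. There are advice $Z_0$ of cost at most $q^2\kappa$, containing $\mathbf1_{\mathcal G}$, and vectors $\hat Y_u\in E_u$ for all nodes $u$, with the following properties. Each $\hat Y_u$ is a function of $(\mathcal A_u,X_u,\Pi_{t-1},Z_0)$ and vanishes outside $\mathcal G$. Also $\hat Y_o=0$, and for every level $\ell$,*

$$\sum_{u\text{ at level }\ell}\mathbb E\|Y_u-\hat Y_u\|^2\le9R^2. \tag{5}$$

*If $t=0$, one can take $\hat Y_u=0$ for all $u$.*

*Proof.* At the root, (5) holds by definition. Fix a level $\ell<h$.

**Predicting the sums.** Let $\mathcal C$ consist of $\Pi_t$ and all subspaces above level $\ell$. By Observation 2, the $X_u$ at level $\ell$ are independent given $\mathcal C$. Apply Lemma 3 to the $Y_u$, with $J\le q$, $\nu^2\le4q^2$ and $\epsilon=1/(4q^2)$. We obtain advice $Z'$ of cost at most $a':=32q^7a$ and predictions

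$$g_u=\mathbb E[Y_u\mid\mathcal C,Z']\in E_{u^+}.$$

Since $\sum_u(Y_u-g_u)=Y_o-\mathbb E[Y_o\mid\mathcal C,Z']$,

$$\sum_u\mathbb E\|Y_u-g_u\|^2\le R^2+1\le2R^2. \tag{6}$$

**Resampling the predictions.** Fix $u$ at level $\ell$, and put $\mathcal F=(\mathcal A_u,X_u,\Pi_{t-1})$. Using fresh seeds, draw $g^1,\dots,g^\kappa$ independently from the conditional law of $g_u$ given $\mathcal F$.

Let $\mathcal K$ consist of $\mathcal A_{u^+}$, $\Pi_{t-1}$, and the round-$t$ messages of the leaves below $u$. Then $(\mathcal K,X_u)$ and $\mathcal F$ determine each other. Also, $\mathcal C$ determines $\mathcal K$, and is itself determined by $\mathcal K$ and the data outside the subtree of $u$. Observation 2 therefore gives $I(X_u;\mathcal C\mid\mathcal K)=0$. Consequently,

$$I(X_u;g_u\mid\mathcal K)\le I(X_u;\mathcal C\mid\mathcal K)+I(X_u;Z'\mid\mathcal C)\le a'.$$

The samples are independent given $(\mathcal K,X_u)$, so $I(X_u;g^1,\dots,g^\kappa\mid\mathcal K)\le\kappa a'$. The messages in $\mathcal K$ have entropy at most $B$. Thus

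$$I(E_u;g^1,\dots,g^\kappa\mid\mathcal A_{u^+})\le B+\kappa a'.$$

The communication is charged only once here, although there are $\kappa$ samples.

Apply Lemma 2 inside $E_{u^+}$, conditionally on $\mathcal A_{u^+}$, and average. The ambient dimension is at least $8d_0$. By (4), some fixed index $j$ has $\Pr(\mathcal N_j)\le q^{-3}$. Define

$$U_u=\operatorname{span}(P_ug^1,\dots,P_ug^{j-1}).$$

Replacing $g^j$ by $g_u$ preserves its joint law with $(\mathcal F,g^1,\dots,g^{j-1})$. Hence, except with probability $q^{-3}$,

$$\operatorname{dist}(Y_u,U_u)\le\|Y_u-P_ug_u\|+\|g_u-P_ug_u\|\le\sqrt2\,\|Y_u-g_u\|. \tag{7}$$

The last step uses the orthogonality of the two differences. On the exceptional event, the distance is still at most $\|Y_u\|\le2q$.

**Encoding the coordinates.** Take a $1/q$-net of the radius-$2q$ ball in $U_u$ that contains zero and has at most $(5q^2)^\kappa$ points. Let $\hat Y_u$ be a net point nearest to $Y_u$. By (6) and (7),

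$$\sum_u\mathbb E\|Y_u-\hat Y_u\|^2\le4R^2+q\,(4q^2\cdot q^{-3}+q^{-2})\le9R^2.$$

Do this at every level below the root. Let $Z_0$ contain the seeds, the indices of the chosen net points, and $\mathbf1_{\mathcal G}$. The seeds are independent of $X$, and there are at most $2q$ nodes. So the cost is at most $\log2+2q\kappa\log(5q^2)\le q^2\kappa$. Each net is determined by its $\mathcal F$ and the seeds, as required. The variables $Z$ and $Z'$ are not included in $Z_0$.

If $t=0$, there are no messages. Use just one sample, so the information bound is $a'$. By (4), $\Pr(\mathcal N_1)\le2(a'+1)/d_0\le q^{-3}$. We may therefore take $j=1$ and $U_u=\{0\}$. ∎

### B.5 Combining the approximations: eliminating one round

The leaves could now output $\hat Y_v$, but their errors might align and grow by a factor $\sqrt q$. The following correction removes the aligned part among siblings.

Fix $t\ge1$ and a node $u$ at level $\ell+1$. Let $Z$ be advice containing $\mathbf1_{\mathcal G}$. Call a family $e=(e_c)$, indexed by the children of $u$, **admissible for $Z$** if each $e_c\in E_c$ is square-integrable, vanishes outside $\mathcal G$, and is a function of $(\mathcal A_u,X_c,\Pi_{t-1},Z)$.

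**Lemma 5.** *Let $e$ be admissible for advice $Z$ of cost at most $\beta>0$, and let $\nu=\|e\|_{L^2}$. There are advice $Z'$ containing $Z$, of cost at most $M^4\beta$, and a function $g\in E_u$ of $(\mathcal A_u,\Pi_{t-1},Z')$ that vanishes outside $\mathcal G$, with the following properties. The family $e'_c=e_c-\Lambda^{-1}S_cg$ is admissible for $Z'$, and*

$$\Big\|\sum_ce'_c\Big\|_{L^2}\le(1+\eta)\nu+\eta\Big\|\sum_ce_c\Big\|_{L^2}, \tag{8}$$

$$\|e'\|_{L^2}\le(1+4\eta)\nu, \tag{9}$$

$$\big\|(\Lambda^{-\ell-1}P_vg)_{v\preceq u}\big\|_{L^2}\le4\Lambda^{-\ell/2}\nu. \tag{10}$$

*Proof.* Let $b=\sum_ce_c$. By Observation 2, we can apply Lemma 3 with $\mathcal C=(\mathcal A_u,\Pi_{t-1})$, $J=M$ and $\epsilon=\eta$. The cost is at most $2M^{11/3}\beta\le M^4\beta$. Put $g=\mathbb E[b\mid\mathcal C,Z']$. Then

$$\|b-g\|_{L^2}\le(1+\eta)\nu,\qquad \mathbb E\langle b,g\rangle=\mathbb E\|g\|^2\le\mathbb E\|b\|^2\le M\nu^2.$$

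Since $Z'$ contains $\mathbf1_{\mathcal G}$, we have $g=0$ outside $\mathcal G$. So $e'$ is admissible, and we may use the bounds of Lemma 1 on $g$.

The identity $\sum_ce'_c=(b-g)+(P_u-S_u)g$ gives (8).

For (9), write $e'_c=(e_c-\Lambda^{-1}P_cg)-\Lambda^{-1}(S_c-P_c)P_cg$. We have $\sum_c\|P_cg\|^2\le2\Lambda\|g\|^2$. The two parts therefore satisfy

$$\sum_c\mathbb E\|e_c-\Lambda^{-1}P_cg\|^2\le\nu^2-\tfrac2\Lambda\mathbb E\langle b,g\rangle+\tfrac2\Lambda\mathbb E\|g\|^2=\nu^2,$$

$$\sum_c\mathbb E\|\Lambda^{-1}(S_c-P_c)P_cg\|^2\le\tfrac{2\eta^2}\Lambda M\nu^2=16\eta^2\nu^2.$$

Finally, the square of the left side of (10) is

$$\Lambda^{-\ell-1}\mathbb E\langle g,S_ug\rangle\le2\Lambda^{-\ell-1}M\nu^2=16\Lambda^{-\ell}\nu^2.\qquad∎$$

We now apply this correction twice at every internal node.

**Lemma 6.** *If $t\ge1$ and there is a $t$-solution of error $R\ge1$, then there is a $(t-1)$-solution of error $MR$.*

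*Proof.* Let $Y$ be the given solution, and take $\hat Y$ and $Z_0$ from Lemma 4. Start with $Y'_v=\hat Y_v$, and give every leaf the advice $Z_0$. We process the levels from the bottom up.

After processing a node $u$ at level $\ell$, we will have advice $Z_u$ containing $Z_0$, of cost at most $M^{9\ell}q^2\kappa$. It will be a function of $X$, $Z_0$, and noise used only in the subtree of $u$. Each current $Y'_v$ with $v\preceq u$ will lie in $E_v$, vanish outside $\mathcal G$, and be a function of $(\mathcal A_v,\Pi_{t-1},Z_u)$. At that moment, define

$$e_u=\hat Y_u-\sum_{v\preceq u}Y'_v,\qquad \varepsilon_\ell^2=\sum_{u\text{ at level }\ell}\mathbb E\|e_u\|^2.$$

These properties hold at the leaves, with $\varepsilon_0=0$.

**Processing one node.** Let $u$ be at level $\ell+1$. Its children's advice variables are independent given $(X,Z_0)$, so together they cost at most $M^{9\ell+1}q^2\kappa$. The family $(e_c)$ is admissible for this combined advice. Let $\nu$ be its $L^2$ norm.

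Apply Lemma 5, and add $\Lambda^{-\ell-1}P_vg$ to each $Y'_v$ below $u$. This replaces $e_c$ by $e'_c$. Repeat once, obtaining $e''_c$ and advice $Z_u$ of cost at most $M^{9(\ell+1)}q^2\kappa$.

By (8), (9), and $\|\sum_ce_c\|_{L^2}\le\sqrt M\nu$,

$$\Big\|\sum_ce''_c\Big\|_{L^2}\le\big[(1+\eta)(1+5\eta)+\eta^2\sqrt M\big]\nu\le(1+12M^{-1/6})\nu\le(1+1/h)\nu.$$

By (9) and (10), the two corrections move the leaf family by at most $9\Lambda^{-\ell/2}\nu$ in $L^2$.

**Accumulating the errors.** We have

$$e_u=(\hat Y_u-Y_u)-\sum_c(\hat Y_c-Y_c)+\sum_ce''_c.$$

Take the $L^2$ norm over the whole level, and use (5) and Cauchy–Schwarz:

$$\varepsilon_{\ell+1}\le3R+3\sqrt MR+(1+1/h)\varepsilon_\ell\le4\sqrt MR+(1+1/h)\varepsilon_\ell.$$

Thus $\varepsilon_\ell\le7h\sqrt MR$ for all $\ell\le h$. Since $\hat Y_o=0$, the final family satisfies $\|Y'_o\|_{L^2}=\varepsilon_h\le MR$. Also,

$$\|Y'-Y^*\|_{L^2}\le R+3R+9\sum_{\ell<h}\Lambda^{-\ell/2}\varepsilon_\ell\le130h\sqrt MR\le MR.$$

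**Restoring boundedness.** Use one more advice bit to replace $Y'$ by zero whenever $\|Y'\|>2\sqrt q$. On that event, $\|Y'-Y^*\|>\sqrt q\ge\|Y^*\|$, so neither error increases. The final advice costs at most $q^{11}\kappa+\log2\le a$. ∎

### B.6 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Apply Lemma 6 to $Y^*$ a total of $r$ times. This gives a $0$-solution $Y$ of error $R=M^rR_*$. The last assertion of Lemma 4, at level $0$, gives $\|Y\|_{L^2}\le3R$. Therefore

$$\frac{\sqrt q}2\le\|Y^*\|_{L^2}\le4R=8\cdot8^{h/2}M^rH,$$

which is $H\ge H_*$.

For the herding statement, embed the instance in the first $D$ coordinates of $\mathbb R^d$. Let each worker select the first half of its order. Since $\bar z=0$, we have $\|W\|\le\sqrt D\,\mathsf{Herd}$. ∎

*Proof of Corollary 1.* Suppose $16\le Q\le m$, $Q^{30}\le N$ and $B\le N^2/Q^{30}$. Choose

$$M=\Big\lceil\max\big\{(64\log Q)^6,\ e^{\sqrt{(\log Q)/r}}\big\}\Big\rceil,\qquad h=\Big\lfloor\frac{\log Q}{\log M}\Big\rfloor.$$

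Then $h\le\min\{\log Q,\sqrt{r\log Q}\}$ and $Q/M<M^h\le Q$. It follows that $H\ge\frac1{16}\sqrt Q\,8^{-h/2}M^{-r-1/2}$, by Theorem 1 if $h\ge1$, and trivially if $h=0$. So, for an absolute constant $C_1$,

$$\log H\ge\tfrac12\log Q-C_1\sqrt{r\log Q}-C_1r\log\log Q. \tag{11}$$

Taking $Q=m$ proves (a).

For (b), take $Q=(H(r+1)^r)^{C_2}$, so that $\log Q\ge C_2r\log(r+1)$. For a sufficiently large absolute constant $C_2>4$, each subtracted term in (11) is at most $\frac18\log Q$. Then (11) would give $H\ge Q^{1/4}$, which is false. If $m\ge Q^{30}$, the only hypothesis of (11) that can fail is the one on $B$. Hence $B>N^2/Q^{30}$. Take $C=\max\{C_1,30C_2\}$. ∎

### B.7 Proof of Theorem 2

All three protocols repeat the pair-balancing pass of [6]. In a pass, worker $i$ forms

$$y_{i,k}=\tfrac12(z_{i,\pi_i(2k-1)}-z_{i,\pi_i(2k)})$$

and obtains a sign $s_{i,k}$. It sends the two members of the pair to positions $k$ and $n+1-k$, in that order if $s_{i,k}=1$ and in the opposite order otherwise.

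Let $\Sigma_k$ be the centered prefix sum in (1), and let $V_k=\sum_i\sum_{j\le k}s_{i,j}y_{i,j}$. For $k\le n/2$, the new prefix sums at positions $k$ and $n-k$ are $V_k+\frac12\Sigma_{2k}$ and $V_k-\frac12\Sigma_{2k}$. Initially $\mathsf{Herd}\le2N$. So if $\max_k\|V_k\|_\infty\le A$ in each of $\lceil\log_2(2N)\rceil$ passes, the final value is at most $2A+1$.

We use two standard tools to choose the signs.

**Balancing.** Fix $J$ vectors in the unit ball of $\mathbb R^p$, and put $\lambda=30\log(pJ/\delta)$. The self-balancing walk keeps a signed sum $S$. It gives the next vector $x$ a positive sign with probability $\frac12-\langle S,x\rangle/(2\lambda)$, clipped to $[0,1]$. With probability at least $1-\delta$, it maintains $\|S\|_\infty=O(\lambda)$ throughout [2, Theorem 1.1].

The rule commutes with rotations, so the same guarantee holds along any fixed unit direction. We rescale the inputs when necessary. We take $\delta$ polynomially small in $Nd$, which permits a union bound over all passes, workers and directions below.

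**Sketching.** Fix at most $N$ vectors of norm $\tilde O(1)$. A normalized Gaussian matrix $\Phi$ with $O(N)$ rows satisfies $\frac12\|x\|\le\|\Phi x\|\le2\|x\|$ on their span, except with probability $e^{-10N}$ [19, Theorem 4.6.1]. On this event, every vector $b$ has a counterpart $\theta$ with $\|\theta\|\le2\|b\|$ and $\langle b,x\rangle=\langle\theta,\Phi x\rangle$ on the span.

Round each $\Phi x$ to a point $\hat x$ of a fixed grid, with error at most $1/N$. For any combination with coefficients in $[-1,1]$, rounding changes the inner product with $\theta$ by at most $2\|b\|$. A sketch $\hat x$, or a signed sum of sketches, takes $\tilde O(N)$ bits.

**(a)** Each worker runs the walk on its own differences. It then multiplies all its signs by one independent uniform sign. Condition on the walks succeeding. Each coordinate of $V_k$ is then a sum of $m$ independent symmetric terms of size $\tilde O(1)$. Hoeffding's inequality and a union bound give $A=\tilde O(\sqrt m)$.

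**(b)** Using a shared $\Phi$, the workers post all the sketches $\hat z_{i,j}$. Everyone then simulates all passes with shared randomness, running the walk on the half-differences of these sketches in order of increasing $k$. Taking $b$ to be each coordinate vector gives $A=\tilde O(1)$.

**(c)** We use a dyadic decomposition, as in [2, Section 3]. Let $\chi_k$ be the indicator vector of the dyadic intervals containing $k$, and put $x_{i,k}=y_{i,k}\otimes\chi_k$. These vectors have norm $O(\sqrt{\log n})$. Every prefix is a disjoint union of $O(\log n)$ dyadic intervals. So each coordinate of each $V_k$ equals $\langle b,\sum_{i,j}s_{i,j}x_{i,j}\rangle$ for a fixed $b$ of norm $O(\sqrt{\log n})$.

Use a fresh $\Phi$ in each pass. In round $i$ of the pass, worker $i$ continues the walk on its sketches $\hat x_{i,k}$ and posts only the resulting running sum. The bound on the final sum gives $A=\tilde O(1)$. Each pass takes $m$ rounds and $\tilde O(mN)$ bits. ∎

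### B.8 Proof of Theorem 3

As in [18, 5], we use asymmetric curvature to turn fluctuations within an epoch into a lasting bias. Write $w=(x,\xi)\in\mathbb R^D\times\mathbb R$. Take the vectors of Section 3.2, start at $(0,-1)$, and set

$$f^i(w;j)=f(w)+\langle z_{i,j},x\rangle,\qquad f(w)=\tfrac12\|w\|^2+\tfrac18\xi\|w\|.$$

The function $\xi\|w\|$ is continuously differentiable, and its Hessian has norm at most $3$ away from zero. So $f$ is $\frac58$-strongly convex and $\frac{11}8$-smooth, and $f(w)\ge\frac38\|w\|^2\ge f(0)$. All the stated properties of the losses follow. We also have

$$\|\nabla_xf(w)\|\le2\|x\|,\qquad \partial_\xi f(w)\ge\xi+\|x\|/8. \tag{12}$$

Fix an epoch. Denote its iterates by $(x_s,\xi_s)$ for $0\le s\le n$, and put $\Gamma=\sum_{s<n}\|x_s\|$. For $0\le k<n/2$, let $W_k$ be the sum of all vectors in positions $k+1,\dots,k+n/2$. This window contains half of each worker's vectors. Theorem 1 with $H=H_*/2$ therefore gives $\mathbb E\|W_k\|\ge H_*\sqrt D/4$.

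The update rule and (12) imply

$$\frac\alpha m\|W_k\|\le\|x_k\|+\|x_{k+n/2}\|+2\alpha\Gamma.$$

Summed over $k$, the right side is $(1+\alpha n)\Gamma\le2\Gamma$. Hence $\mathbb E\Gamma\ge\alpha nH_*\sqrt D/(16m)$.

By (12), $-\xi_{s+1}\ge(1-\alpha)(-\xi_s)+\alpha\|x_s\|/8$. Put $\rho=(1-\alpha)^n\ge1/4$ and $\gamma=H_*\sqrt D/(512m)$. Since $\alpha n\ge1-\rho$,

$$\mathbb E[-\xi_n]\ge\rho\,\mathbb E[-\xi_0]+\frac\alpha{32}\mathbb E\Gamma\ge\rho\,\mathbb E[-\xi_0]+(1-\rho)\alpha\gamma.$$

After $T$ epochs, the last coordinate therefore satisfies $\mathbb E[-\xi]\ge\rho^T+(1-\rho^T)\alpha\gamma$. If $\alpha nT\le1/2$, this is at least $1/2$. Otherwise $1-\rho^T\ge1/3$, and it is at least $\gamma/(6nT)$. Jensen's inequality gives

$$\mathbb Ef(w_{T+1})\ge\frac38\min\Big\{\frac12,\frac\gamma{6nT}\Big\}^2.$$

Substituting $\gamma$ and $L_{2,\infty}^2=4D$ completes the proof. ∎
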